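# Sparse spatially clustered coefficient estimation under small-ball designs without restricted strong convexity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Spatial variable selection; Varying coefficient regression; Minimax rate; Small-ball method

## Abstract

In spatially clustered coefficient regression, each of $n$ locations supplies one observation and each relevant covariate has its own clusters. The existing error bound for the regularized spatially clustered coefficient (RSCC) estimator assumes restricted strong convexity. For bounded covariates and unit weights, the convexity constant is shown to be at most $1/n$, so that bound does not give consistency. Here the condition is replaced by a small-ball assumption on bounded, conditionally independent covariate vectors. A new estimator learns the partitions from a fixed family of $N$ candidate cells. Given the small-ball constants, a sub-Gaussian noise level $\sigma$ and a bound $M$ on the norm of each coefficient vector, its mean squared error is of order $(\sigma+M)^2K\log(nN)/n$. Here $K$ counts the cells needed to represent the coefficients by recursive splitting. No minimal cluster size or jump size is needed, and the running time is polynomial in $n$, $N$ and $M/\sigma$. Variable-dependent chains and unknown polygonal clusters are covered. A design with independent ternary entries shows that the rate is minimax when $M\ge\sigma$, $3\le K\le\sqrt n$ and $N$ is polynomial in $n$. Bounds are also proved for RSCC itself, with fixed chains, long constant pieces and new tuning.

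## 1. Introduction

A regression fitted over a wide geographic region has to answer two questions at once: which of many covariates matter, and where their effects change. Both are expressed by the model

$$y_i=x_i^Tb_i^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $x_i\in\mathbb R^p$ and $B^*=(b_1^*,\dots,b_n^*)^T$. Most columns of $B^*$ vanish, and each remaining column is constant on a few spatial clusters.

Li and Sang (2019) estimate such coefficients by a fused lasso on a spanning tree. Luo et al. (2021) give a Bayesian treatment, and Che et al. (2025) choose the tree adaptively. The closest work to ours is the RSCC method of Zhong et al. (2023), which gives each variable its own chain and adds a group lasso. Their main result, Theorem 2, assumes restricted strong convexity with a constant $\gamma$. Let $K_0$ be the number of relevant variables times the largest number of constant pieces on a chain. With unit weights and their tuning, the theorem bounds the mean squared estimation and prediction errors by quantities of order

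$$\frac{K_0\log n}{(n\gamma)^2}\qquad\text{and}\qquad\frac{K_0\log n}{n\gamma}. \tag{2}$$

For covariates bounded by one we show that $n\gamma\le1$, so neither quantity tends to zero.

Two other lines of theory bear on the problem. The first concerns piecewise constant signals. Nearly parametric rates are known when a single signal is observed directly (Donoho, 1999; Dalalyan et al., 2017; Fan and Guan, 2018; Guntuboyina et al., 2020; Chatterjee and Goswami, 2021). Xu et al. (2020) reach such rates for general losses in polynomial time, assuming strong convexity along all vectors with few cut edges. That assumption fails in (1) once $p\ge2$, because one row $b_i$ can be moved orthogonally to $x_i$.

The second line concerns many unknown functions. Klopp and Pensky (2015) obtain minimax results for smooth coefficients of a scalar index. Tan and Zhang (2019) obtain the rate $n^{-2/3}$ per component in sparse additive models of bounded variation, under a compatibility condition. Ghosh et al. (2025) prove posterior contraction for $O(\log n)$ relevant Hölder coefficients under a restricted eigenvalue condition. Li and Li (2026) treat fusion with selection in multitask regression, where each coefficient vector has its own sample. To our knowledge, no earlier result gives a nearly parametric rate in polynomial time for (1) with many variables and different unknown partitions.

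We prove such a result for bounded small-ball designs, sub-Gaussian noise and coefficient vectors with a known norm bound. Let these constants be fixed and let $p$ be polynomial in $n$. On given chains, our estimator has both errors of order at most $K_0\log n/n$. This is a factor $n$ below the best possible value of (2). For polygonal clusters it attains a nearly parametric rate without being given any chain. We also prove a matching lower bound for a particular design, and error bounds for the convex RSCC estimator when the constant pieces are long. The main tool is a restricted eigenvalue inequality that holds after a few rows, depending on the direction, are deleted.

Section 2 describes the coefficient classes and Section 3 the algorithm. Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2. Methodology

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A matrix $V\in\mathbb R^{n\times p}$ has rows $v_i$ and columns $V_j$. Its largest absolute entry is $\|V\|_\infty$, and $V_T$ consists of the rows in $T\subset[n]$. Write $\mathcal XV=(x_i^Tv_i)_{i\le n}$, and let $X$ be the design matrix. Unmarked norms are Euclidean or Frobenius. As in the theory of Zhong et al. (2023), the global intercept is zero.

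### 2.1. The RSCC estimator

Each variable has a chain $\mathcal G_j$, that is, an ordering of $[n]$, with incidence matrix $H_j$. Given diagonal edge weights $W_j$ and group weights $\omega_j$, the RSCC estimator $\tilde B$ minimizes

$$\frac1{2n}\|y-\mathcal XB\|^2+\lambda_1\sum_j\|W_jH_jB_j\|_1+\lambda_2\sum_j\omega_j\|B_j\|. \tag{3}$$

Let $\mathcal J=\{j:B_j^*\ne0\}$. An edge of $\mathcal G_j$ across which $B_j^*$ changes is a *cutting edge*. Restricted strong convexity requires $n^{-1}\|\mathcal XV\|^2\ge\gamma\|V\|^2$ on a cone. A matrix belongs to the cone when the part of its penalty carried by non-cutting edges and irrelevant variables is less than three times the remaining part.

**Proposition 1.** *Let all weights equal one, $\lambda_1,\lambda_2>0$, $\mathcal J\ne\emptyset$ and $\|X\|_\infty\le1$. Then $\gamma\le1/n$. If some location is an endpoint of cutting edges of two variables, no $\gamma>0$ exists.*

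### 2.2. Variable-dependent cell families

For each $j$, fix a nonrandom family $\mathcal S_j$ of nonempty subsets of $[n]$, called *cells*, with $[n]\in\mathcal S_j$. A partition is *admissible* if it arises from $\{[n]\}$ by repeatedly splitting a cell into two cells.

For $b\ne0$, let $c_j(b)$ be the smallest size of an admissible partition on whose cells $b$ is constant, or $\infty$ if there is none. Put $c_j(0)=0$ and

$$c(B)=\sum_jc_j(B_j),\qquad N=\sum_j|\mathcal S_j|,\qquad L=\log(87nN).$$

**Chain cells.** Let $\mathcal S_j$ consist of the intervals of $\mathcal G_j$. Then $|\mathcal S_j|\le n^2$, and $c_j(b)$ is the number of constant pieces of a nonzero $b$. If the intervals of several chains are pooled, $c_j(b)$ is at most the number of pieces on the best one. For a depth-first chain of any connected graph, $c_j(b)$ is at most one plus twice the number of graph edges across which $b$ changes (Padilla et al., 2018, Lemma 1).

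**Planar cells.** For locations in $\mathbb R^2$, let $\mathcal S_j$ consist of the nonempty subsets cut out by intersections of at most four half-planes. One half-plane cuts out at most $n^2$ different subsets, so $|\mathcal S_j|\le n^8$. The binary space partition of Paterson and Yao (1990) gives the following bound.

**Proposition 2.** *Take $e\ge1$ line segments that meet only at common endpoints and contain no location. If $b$ is constant on each connected component of their complement, then $c_j(b)\le Ce\log(2e)$ for planar cells, with $C$ absolute.*

No single chain has this property. On a $\sqrt n\times\sqrt n$ grid, each of the $n-1$ chain edges crosses one of the $2(\sqrt n-1)$ lines between rows or columns. Hence some pattern made of two rectangles has more than $\sqrt n/2$ cutting edges.

## 3. Algorithm

### 3.1. Averaged clustering steps

Given $M\ge0$, $0<\nu\le1$ and $\mu>0$, define

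$$\phi(B)=\sum_i(\|b_i\|-M)_+^2,\qquad f(B)=\|y-\mathcal XB\|^2+\phi(B),$$

and the clustering operator

$$\mathcal C(A)\in\operatorname*{argmin}_Z\ \nu\|Z-A\|^2+\mu c(Z). \tag{4}$$

**Algorithm 1.** Start from $B=0$, $\tau=0$ and $\bar k=0$, and repeat:

1. Set $Z=\mathcal C\big(B-\nabla f(B)/(2\nu)\big)$ and $\Delta=Z-B$.
2. Set $g=\nu\tau+\mu\bar k-\langle\nabla f(B),\Delta\rangle-\nu\|\Delta\|^2-\mu c(Z)$.
3. If $g\le\mu$, stop and return $\hat B=B$ and $\check B=\mathcal C(B)$.
4. Set $\eta=\min\{1,\ g/(2(p+1)\|\Delta\|^2)\}$, with $\eta=1$ if $\Delta=0$, and update
$$B\leftarrow B+\eta\Delta,\qquad \tau\leftarrow(1-\eta)\tau+\eta(1-\eta)\|\Delta\|^2,\qquad \bar k\leftarrow(1-\eta)\bar k+\eta c(Z).$$

The triple $(B,\tau,\bar k)$ records the mean, total variance and mean complexity of a finitely supported distribution $q$ on matrices. Step 4 replaces $q$ by $(1-\eta)q+\eta\delta_Z$. The algorithm is therefore a Frank–Wolfe method for

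$$Q=f(B)+\nu\tau+\mu\bar k,$$

stopped by the gap criterion studied by Lacoste-Julien (2016). The variance term is borrowed from Q-aggregation (Dai et al., 2012) and is related to the quadratic envelope (Carlsson, 2019). The objective need not be convex in $q$. In the spirit of Loh and Wainwright (2015), we show that approximate stationarity suffices.

### 3.2. Solving the clustering operator

Problem (4) separates over columns and is solved by the usual recursion for optimal trees (see Chatterjee and Goswami, 2021). For a column $a$ with mean $\bar a_S$ on $S$, compute in order of increasing cell size

$$\Phi(S)=\min\Big\{\nu\sum_{i\in S}(a_i-\bar a_S)^2+\mu,\ \min_{S=S'\sqcup S''}\big[\Phi(S')+\Phi(S'')\big]\Big\},$$

where $S',S''\in\mathcal S_j$. Then compare $\Phi([n])$ with the cost $\nu\|a\|^2$ of the zero column. All columns together take $O(nN^2)$ arithmetic operations.

**Theorem 1.** *If $\|X\|_\infty\le1$, Algorithm 1 stops after at most $2\|y\|^2/\mu+20(p+1)^2\|y\|^4/(\mu\nu)^2$ updates.*

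## 4. Theorem

Theorem 2 is the main error bound, and Corollary 1 draws its consequences for clustering and selection. Theorem 3 treats the estimator (3), and Theorem 4 gives lower bounds. We use three assumptions.

**Assumption 1.** *There are $\kappa,\beta\in(0,1]$ and a $\sigma$-field $\mathcal F$ such that, given $\mathcal F$, the vectors $x_1,\dots,x_n$ are independent and*
$$P\big(|x_i^Tv|\ge\kappa\|v\|\mid\mathcal F\big)\ge\beta\quad\text{for all } i \text{ and all } v\in\mathbb R^p.$$

**Assumption 2.** *For some $\sigma>0$, $\mathbb E[\exp\langle a,\epsilon\rangle\mid X]\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^n$.*

**Assumption 3.** *$\max_i\|b_i^*\|\le M$, and $\|X\|_\infty\le1$ with probability at least $1-\pi$.*

Assumption 1 is the small-ball condition of Koltchinskii and Mendelson (2015), imposed conditionally. It is a distributional condition and does not follow from restricted strong convexity. It permits spatial dependence of any range. For example, let $X$ be an arbitrary random field plus independent $N(0,a^2)$ entries with $0<a\le1$. Conditioning on the field gives $\kappa=2a/3$ and $\beta=1/2$. Rescaling sub-Gaussian covariates to meet Assumption 3 costs logarithmic factors. Assumption 2 permits correlated noise.

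With a sufficiently large absolute constant $C_0$, set

$$\theta=\frac{\beta\kappa^2}4,\qquad \nu=\frac{\theta\sigma}{8(\sigma+M)},\qquad \mu=\frac{C_0\,\sigma(\sigma+M)L}{\theta}. \tag{5}$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, and use the tuning (5). There is an event $\Omega$, not depending on $B^*$ and of probability at least $1-\pi-1/(nN)$, on which*

$$\frac1n\|\hat B-B^*\|^2\le C\,\frac{(\sigma+M)^2KL}{\theta^2n},\qquad \frac1n\|\mathcal X(\hat B-B^*)\|^2\le C\,\frac{\sigma(\sigma+M)KL}{\theta n}. \tag{6}$$

*Here $K=\max\{c(B^*),1\}$ and $C$ is absolute.*

*More generally, let $B^\circ$ be any matrix with row norms at most $M$. Put $K^\circ=\max\{c(B^\circ),1\}$ and $a=\|\mathcal X(B^*-B^\circ)\|$. Then on $\Omega$,*

$$\nu\|\hat B-B^\circ\|^2\le3\mu K^\circ+a^2,\qquad \|\mathcal X(\hat B-B^\circ)\|^2\le5\mu K^\circ+2a^2. \tag{7}$$

The tuning does not involve $K$, $\mathcal J$ or the cluster sizes. On $\Omega$ we have $\|y\|\le M\sqrt{np}+6\sigma\sqrt{L+n}$ by Lemma 2. Theorem 1 therefore gives a running time polynomial in $n$, $N$ and $M/\sigma$.

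Fix $\theta$, $\sigma$ and $M$, and let $p$ be polynomial in $n$. Chain cells give $K\le K_0$, which is the comparison with (2) made in the introduction. If the clusters of variable $j$ are bounded by $e_j\ge1$ segments as in Proposition 2, planar cells give both errors of order

$$\frac{\log n}{n}\sum_{j\in\mathcal J}e_j\log(2e_j).$$

The lengths of the boundaries do not enter. When $M$ grows, the mean squared estimation error is still $o((\sigma+M)^2)$ for either family whenever $K=o(n/\log n)$.

**Corollary 1.** *In the setting of Theorem 2, let $\delta_n=4\sqrt{\mu K/\nu}$. On $\Omega$,*
$$c(\check B)\le4K\qquad\text{and}\qquad\|\check B-B^*\|\le\delta_n.$$
*If also $\min_{j\in\mathcal J}\|B_j^*\|>2\delta_n$, then $\mathcal J=\{j:\|\check B_j\|>\delta_n\}$.*

Listing the cells of each $\check B_j$ one after another produces variable-dependent chains, learned from the same data. Along these chains the nonzero columns of $\check B$ have at most $4K$ pieces in total.

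We now return to the convex estimator. Suppose $\mathcal J\ne\emptyset$ and every constant piece of $B_j^*$ along $\mathcal G_j$, $j\in\mathcal J$, has at least $m$ locations, where $m$ is a positive integer. Put

$$D=\frac{|\mathcal J|n}{m},\qquad \ell=\log\{np(2+M/\sigma)\},\qquad \xi=\frac{\ell\sqrt n}{m}\sum_{j\in\mathcal J}\omega_j\|B_j^*\|_\infty.$$

Call the weights *separating* if

- edge weights lie in $[0,1]$ on cutting edges and are at least one elsewhere, and
- $\omega_j\in[1/n,1]$ for $j\in\mathcal J$, and $\omega_j\ge1$ otherwise.

Unit weights are always separating. The weights may depend on the data.

**Theorem 3.** *Suppose Assumptions 1–3 hold, the chains are nonrandom and the weights are separating. There are constants $C_1$ and $C$, depending only on $\kappa$ and $\beta$, with the following property. Let $m\ge C_1D\ell^2$ and*
$$\lambda_1=C_1\sigma\ell\sqrt m/n,\qquad \lambda_2=C_1\sigma\ell/\sqrt{nm}.$$
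*On the event $\Omega$ for chain cells, every minimizer $\tilde B$ of (3) satisfies*

$$\frac1n\|\mathcal X(\tilde B-B^*)\|^2\le C\,\frac{\sigma(\sigma+\xi)D\ell^2}{n},\qquad \frac1n\|(\tilde B-B^*)_{T^c}\|^2\le C\,\frac{(\sigma+\xi)^2D\ell^2}{n}$$

*for some set $T$ of at most $CD\ell^2$ locations. If each row of $\tilde B$ is projected onto the ball of radius $M$, the mean squared error over all locations is at most $C(\sigma+\xi+M)^2D\ell^2/n$.*

When all pieces have length comparable to $m$, we have $D\asymp K$. For unit weights, bounded entries and $m\asymp n$, we have $\xi=O(|\mathcal J|\ell/\sqrt n)$. Smaller group weights on the relevant variables reduce $\xi$ further. For $m\asymp n$, the value of $\lambda_2$ is smaller than that of Zhong et al. (2023) by about $\sqrt n$.

For the lower bounds, let $\mathcal B(K,M)$ be the set of matrices with $c(B)\le K$ and row norms at most $M$.

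**Theorem 4.** *Let $\epsilon\sim N(0,\sigma^2I)$ be independent of $X$, and let each $\mathcal S_j$ contain the intervals of some chain. There is an absolute $c_0>0$ for which the following hold. Each inequality means that, given $X$, every estimator $\bar B$ satisfies it with probability at least $1/2$ for some $B^*\in\mathcal B(K,M)$.*

*(i) For every $X$ with $p\ge2$, and $6\le K\le n$, we have $\|\bar B-B^*\|^2\ge c_0M^2K$.*

*(ii) Let the entries of $X$ be independent and uniform on $\{-1,0,1\}$, and let $M\ge\sigma$ and $3\le K\le\sqrt n$. For all $X$ in a set whose probability tends to one as $n\to\infty$, each of the following holds:*
$$\|\bar B-B^*\|^2\ge c_0M^2K\log n,\qquad \|\mathcal X(\bar B-B^*)\|^2\ge c_0\sigma^2K\log n.$$

Planar cells on distinct locations qualify, because they contain the intervals of a generic linear ordering. By the Paley–Zygmund inequality, the design in (ii) satisfies Assumption 1 with $\kappa=1/2$ and $\beta=1/8$, and it has $\pi=0$. The noise part of $\Omega$ is controlled conditionally on $X$, so the upper and lower bounds are comparable.

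In the setting of (ii), with $N$ polynomial in $n$, the estimation bound in (6) is therefore minimax up to a constant. So is the prediction bound when $M\asymp\sigma$. Part (i) shows that, for $p\ge2$ and $K\ge6$, no design allows a uniform estimation bound free of $M$.

## 5. Discussion

With one observation per location, the loss in (1) is flat in directions concentrated on a few rows. Under a small-ball design, deleting $O(K\log(nN))$ rows restores curvature on matrices of complexity $K$. This is enough to replace restricted strong convexity.

Several limits remain. The prediction bound in (6) exceeds the lower bound by the factor $1+M/\sigma$, and we do not know whether a polynomial-time method can always remove it. The tuning needs bounds on $\sigma$, $M$ and $\theta$, and Theorem 3 also needs $m$. The recursion for planar cells has a high polynomial degree, so it establishes tractability and is not a practical implementation. Theorem 3 does not cover chains computed from the same responses, so Theorem 2 is our only guarantee for learned partitions. Finally, $\kappa$ may decay with $n$ for continuous covariate fields without an independent local component.

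## Appendix A. Proofs

### A.1. Proofs of Propositions 1 and 2

*Proposition 1.* Let $V$ have one column $j\in\mathcal J$ equal to the all-ones vector, and zeros elsewhere. Then $V$ lies in the cone, $n^{-1}\|\mathcal XV\|^2\le1$ and $\|V\|^2=n$. Hence $\gamma\le1/n$.

Now let location $i$ be an endpoint of cutting edges of variables $j$ and $j'$. Let $V$ have a single nonzero row $v_i$, supported on $\{j,j'\}$ and orthogonal to $x_i$. Non-cutting edges carry penalty at most $\lambda_1\|v_i\|_1$, and cutting edges carry at least that much. So $V$ lies in the cone, while $\mathcal XV=0$. ∎

*Proposition 2.* Choose coordinates so that no segment is vertical and no location lies on a vertical line through an endpoint. These lines create at most $2e+1$ strips. Arrange the strips in a balanced binary tree whose nodes are vertical slabs. It has $O(\log(2e))$ levels.

A *region* is the part of a slab between two segments that span the slab, either of which may be absent. Start from the whole plane. Cut the current region along every segment that meets its interior and spans its slab. A resulting region is final if its interior meets no segment. Otherwise cut it vertically between the two child slabs, and continue.

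A vertical cut occurs only if some segment meeting the region has an endpoint strictly inside the slab. Within that slab the segment meets only this region, since segments do not cross. Each endpoint thus accounts for at most one vertical cut per level. A segment is used as a cut only in a slab that it spans and whose parent it does not span. This happens at most twice per level.

There are therefore at most $4e$ cuts per level. Every region is an intersection of at most four half-planes, and $b$ is constant on each final region. Ignoring cuts that leave one side without locations gives an admissible partition. ∎

### A.2. Proof of Theorem 1

The function $\phi$ is a squared distance to a convex set, and $\|x_i\|^2\le p$. So $f$ is nonnegative and convex, with a $2(p+1)$-Lipschitz gradient. In particular $\|\nabla f\|^2\le4(p+1)f$.

One update changes $Q$ by at most
$$-\eta g+(p+1)\eta^2\|\Delta\|^2\le-\eta g/2.$$
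Hence $0\le Q\le Q_0:=\|y\|^2$ throughout. At an update $g>\mu>0$, which gives $\nu\|\Delta\|^2\le Q_0+\|\nabla f\|\|\Delta\|$. Therefore
$$\|\Delta\|^2\le2Q_0/\nu+\|\nabla f\|^2/\nu^2\le5(p+1)Q_0/\nu^2.$$
Each update thus lowers $Q$ by at least $\min\{\mu/2,\ \mu^2\nu^2/(20(p+1)^2Q_0)\}$. ∎

### A.3. The design and the noise

An *atom* is a matrix whose $j$th column is the indicator of a cell of $\mathcal S_j$ and whose other columns vanish. Let $\mathcal M_k$ be the set of linear combinations of at most $k$ atoms. It is a union of at most $N^k$ subspaces of dimension at most $k$.

Let $\mathcal L_k$ be the family of level sets $\{i:\|u_i\|\ge t\}$ with $U\in\mathcal M_k$ and $t>0$. It is nonrandom and contains $\emptyset$ and $[n]$.

We use Warren's bound in the form given by Goldberg and Jerrum (1995): $r\ge k$ real polynomials of degree at most two in $k$ variables take at most $(16er/k)^k$ sign vectors in $\{-1,0,1\}^r$. For $r\le2n$ this is at most $(87n)^k$. By scaling we may take $t=1$, so $|\mathcal L_k|\le e^{kL}$. For $k>n$ that bound is trivial.

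**Lemma 1.** *Under Assumption 1, the following hold with probability at least $1-3e^{-L}$, for all $k\ge1$ and all $U\in\mathcal M_k$. Write $d_k=108kL/\beta$.*

*(a) If $E\in\mathcal L_k$ and $|E|\ge d_k$, then at least $\beta|E|/4$ indices $i\in E$ satisfy $|x_i^Tu_i|\ge\kappa\|u_i\|$.*

*(b) There is a set $T$ with $|T|<d_k$ and $\theta\|U_{T^c}\|^2\le\|\mathcal XU\|^2$.*

*Proof.* Part (a) uses the double sampling argument of Vapnik and Chervonenkis. Condition on $\mathcal F$, and fix $k$ and $E$. Let $A(U)$ be the count in (a), and let $A'(U)$ be the same count for a conditionally independent copy $X'$.

For fixed $U$, Chernoff's inequality gives $A'(U)\ge\beta|E|/2$ with probability at least $1-e^{-\beta|E|/8}\ge1/2$. So the probability that (a) fails for $E$ is at most twice the probability that some $U\in\mathcal M_k$ has $A'\ge\beta|E|/2$ and $A\le A'/2$. For such a $U$,

$$W:=A+A'\ge\beta|E|/2,\qquad A'-A\ge W/3. \tag{8}$$

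Swap $x_i$ and $x_i'$ independently with probability $1/2$. This preserves the joint law. Given the vectors before swapping, the indicators that define $A$ and $A'$ are determined by the signs of $2|E|$ quadratics in $U$. They take at most $e^{kL}$ patterns on $\mathcal M_k$.

For a fixed pattern, $W$ is unchanged by the swaps, and $A'-A$ is a sum of at most $W$ independent signs. By Hoeffding's inequality, (8) has probability at most $e^{-\beta|E|/36}\le e^{-3kL}$. Summing over patterns, sets $E$ and $k$ gives $2\sum_ke^{-kL}\le3e^{-L}$.

For (b), let $E_t=\{i:\|u_i\|\ge t\}$. Let $T$ be the largest of these nested sets with fewer than $d_k$ elements. If $E_t\not\subset T$, then (a) applies to $E_t$. Hence for every $t>0$,
$$|E_t\setminus T|\le(4/\beta)\,\#\{i:|x_i^Tu_i|\ge\kappa t\}.$$
Integrate against $2t\,dt$. ∎

**Lemma 2.** *Under Assumption 2, the following holds with probability at least $1-e^{-L}$ given $X$. For all $k\ge1$, $T\in\mathcal L_k$ and $U\in\mathcal M_k$, every $z\in\mathbb R^n$ that equals $\mathcal XU$ outside $T$ satisfies*
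$$|\langle\epsilon,z\rangle|\le6\sigma\sqrt{kL+|T|}\,\|z\|.$$

*Proof.* Let $\Pi$ be the projection onto a subspace of dimension $r$. A $1/2$-net of its unit sphere gives $P(\|\Pi\epsilon\|>t\mid X)\le5^r\exp(-t^2/(8\sigma^2))$.

For each $k$, the vectors $z$ lie in at most $e^{2kL}$ subspaces, each of dimension at most $k+|T|$ for its own $T$. With $t=6\sigma\sqrt{kL+|T|}$, each subspace contributes at most $e^{-3.5kL}$. The total is at most $\sum_ke^{-1.5kL}\le e^{-L}$. ∎

Let $\Omega$ be the event that both lemmas hold and $\|X\|_\infty\le1$. It has the probability stated in Theorem 2. In Sections A.4 and A.5 we work on $\Omega$, and $\mathbb E$ refers only to auxiliary randomization.

### A.4. Proofs of Theorem 2 and Corollary 1

It suffices to prove (7) for finite $K^\circ$, since (6) is the case $B^\circ=B^*$. Let $V=\hat B-B^\circ$. Let $q$, $\tau$ and $\bar k$ take their final values, and set
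$$G=\|\mathcal XV\|^2+\phi(\hat B)+\nu\tau+\mu\bar k.$$

*Step 1: stationarity.* The last $Z$ in Algorithm 1 minimizes $\langle\nabla f(\hat B),Z-\hat B\rangle+\nu\|Z-\hat B\|^2+\mu c(Z)$. Compare it with $B^\circ$ and use $g\le\mu\le\mu K^\circ$:
$$\nu\tau+\mu\bar k\le-\langle\nabla f(\hat B),V\rangle+\nu\|V\|^2+2\mu K^\circ.$$
Convexity and $\phi(B^\circ)=0$ give $\langle\nabla\phi(\hat B),V\rangle\ge\phi(\hat B)$. Also
$$2\langle y-\mathcal X\hat B,\mathcal XV\rangle\le2\langle\epsilon,\mathcal XV\rangle+a^2-\|\mathcal XV\|^2.$$
Together these yield

$$G\le2\langle\epsilon,\mathcal XV\rangle+\nu\|V\|^2+2\mu K^\circ+a^2. \tag{9}$$

*Step 2: sparsification.* We use Maurey's sampling method, which Oliveira (2016) also uses to extend eigenvalue bounds beyond sparse vectors. Fix an integer $r\ge1$. Independently for each $j$, average $r$ independent draws from the $j$th column marginal of $q$. Let $U$ be the resulting matrix minus $B^\circ$.

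Then $U\in\mathcal M_k$, where the random integer $k$ is $K^\circ$ plus the total complexity of the draws. Moreover,

$$\mathbb EU=V,\qquad \mathbb Ek=K^\circ+r\bar k,\qquad \mathbb E\|\mathcal X(U-V)\|^2\le\mathbb E\|U-V\|^2=\tau/r. \tag{10}$$

The inequality holds because the columns are independent and $|x_{ij}|\le1$.

*Step 3: the noise term.* Take $r=\lceil1/\nu\rceil\le2/\nu$. Apply Lemma 2 with $T=\emptyset$, then the Cauchy–Schwarz inequality and (10):

$$\begin{aligned}2\langle\epsilon,\mathcal XV\rangle&\le12\sigma\sqrt{L(K^\circ+r\bar k)}\,\sqrt{\|\mathcal XV\|^2+\tau/r}\\&\le\tfrac14\|\mathcal XV\|^2+\tfrac14\nu\tau+288\,\sigma^2L(K^\circ+\bar k)/\nu.\end{aligned} \tag{11}$$

*Step 4: the curvature term.* Now take $r=\lceil128/\theta\rceil$. By (10) and Markov's inequality, some realization has $k\le4(K^\circ+r\bar k)$, with both $\|U-V\|$ and $\|\mathcal X(U-V)\|$ at most $2\sqrt{\tau/r}$.

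Lemma 1(b) gives a set $T$ with $|T|\le C(K^\circ+\bar k)L/(\beta\theta)$ and
$$\|V_{T^c}\|^2\le\theta^{-1}\big(\|\mathcal XV\|+4\sqrt{\tau/r}\big)^2\le\frac2\theta\|\mathcal XV\|^2+\frac\tau4.$$
Every row satisfies $\|v_i\|\le2M+(\|\hat b_i\|-M)_+$. Hence $\|V_T\|^2\le8M^2|T|+2\phi(\hat B)$. Since $\nu\le\theta/8$, $8\nu M^2\le\theta\sigma M$ and $\beta\ge\theta$,

$$\nu\|V\|^2\le\tfrac14\|\mathcal XV\|^2+\tfrac14\nu\tau+\tfrac12\phi(\hat B)+C\sigma ML(K^\circ+\bar k)/\theta. \tag{12}$$

*Step 5: conclusion.* If $C_0$ in (5) is large enough, the last terms of (11) and (12) add up to at most $\mu(K^\circ+\bar k)/2$. Then (9) gives
$$G\le G/2+5\mu K^\circ/2+a^2,$$
so $G\le5\mu K^\circ+2a^2$. By (12), $\nu\|V\|^2\le G/2+\mu K^\circ/2\le3\mu K^\circ+a^2$. ∎

*Corollary 1.* The definition (4) and the bound (7) give
$$\nu\|\check B-\hat B\|^2+\mu c(\check B)\le\nu\|B^*-\hat B\|^2+\mu K\le4\mu K.$$
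Thus $c(\check B)\le4K$ and $\|\check B-B^*\|\le(2+\sqrt3)\sqrt{\mu K/\nu}\le\delta_n$. The selection claim follows from the triangle inequality in each column. ∎

### A.5. Proof of Theorem 3

In this section the cells are chain cells, and $C$ depends only on $\kappa$ and $\beta$. We first extend Lemmas 1 and 2 from piecewise constant to piecewise monotone matrices.

**Lemma 3.** *Suppose the nonzero columns of $V$ can be cut along their chains into at most $k$ monotone pieces in total, where $k\ge1$. Let $\Lambda=\log(3+np\|V\|_\infty/\sigma)$. On $\Omega$ there is a set $T$ with $|T|\le CkL\Lambda$ such that*
$$\|V_{T^c}\|\le C(\|\mathcal XV\|+\sigma),\qquad |\langle\epsilon,\mathcal XV\rangle|\le C\sigma\sqrt{kL\Lambda}\,(\|\mathcal XV\|+\sigma).$$

*Proof.* Put $\delta=\kappa\sqrt\beta/23$, $h=\sigma/\sqrt{np}$ and $t_0=\sigma/\sqrt n$. Consider the grid $\{\pm h((1+\delta)^l-1):l\ge0\}$.

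Draw an independent uniform variable $\zeta_j\in(0,1)$ for each column. If an entry $z$ of column $j$ lies between consecutive grid points $z_-\le z<z_+$, round it up when $(z-z_-)/(z_+-z_-)>\zeta_j$, and down otherwise. This rounding is unbiased, is nondecreasing in $z$, fixes zero, and has error at most $\delta(h+|z|)$.

The rounded matrix $U$ therefore always lies in $\mathcal M_{k'}$, for a fixed $k'\le Ck\Lambda$. Its columns are independent, so

$$\|u_i-v_i\|\le\delta(\|v_i\|+t_0),\qquad \mathbb E\{x_i^T(u_i-v_i)\}^2\le\delta^2(\|v_i\|+t_0)^2. \tag{13}$$

Fix one realization $U^0$ and let $E_t=\{i:\|u_i^0\|\ge t\}$. Let $T$ be the largest of these sets with fewer than $d_{k'}$ elements.

Suppose $t\ge2t_0$ and $E_t\not\subset T$. For $i\in E_t$, (13) gives $\|v_i\|\ge t/2\ge t_0$. It follows that $\|u_i\|\ge\|v_i\|/2$ in every realization. By Chebyshev's inequality, the event $|x_i^T(u_i-v_i)|>\kappa\|v_i\|/4$ has probability at most $64\delta^2/\kappa^2\le\beta/8$. Choose a realization in which it occurs for at most $\beta|E_t|/8$ indices of $E_t$.

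Apply Lemma 1(a) to this realization and the set $E_t$. At least $\beta|E_t|/8$ indices remain that satisfy
$$|x_i^Tv_i|\ge\kappa\|v_i\|/4\ge\kappa t/8.$$
Integrating $|E_t\setminus T|$ against $2t\,dt$ gives
$$\|U^0_{T^c}\|^2\le4nt_0^2+\frac{512}{\beta\kappa^2}\|\mathcal XV\|^2.$$
Since $\|v_i\|\le2\|u_i^0\|+t_0$, the first claim follows.

Next let $z$ equal $\mathcal XV$ on $T$ and $\mathcal XU$ off $T$. Then $\mathbb Ez=\mathcal XV$. By (13) and the first claim,
$$\mathbb E\|z\|^2\le\|\mathcal XV\|^2+2\delta^2(\|V_{T^c}\|^2+\sigma^2)\le C(\|\mathcal XV\|+\sigma)^2.$$
Apply Lemma 2 to $z$, noting that $T\in\mathcal L_{k'}$, and take expectations. ∎

Now let $V=\tilde B-B^*$ and $\lambda=C_1\sigma\ell$ with $C_1\ge1$. Define
$$\mathcal P(B)=\sum_j\Big(\sqrt m\,\|W_jH_jB_j\|_1+\sqrt{n/m}\,\omega_j\|B_j\|\Big).$$
Comparing $\tilde B$ with $B^*$ in (3) gives

$$\tfrac12\|\mathcal XV\|^2+\lambda\{\mathcal P(\tilde B)-\mathcal P(B^*)\}\le\langle\epsilon,\mathcal XV\rangle. \tag{14}$$

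Steps 1 and 2 below follow the idea that fused lasso errors are nearly piecewise monotone (Guntuboyina et al., 2020; see also Dalalyan et al., 2017).

*Step 1: the penalty.* Fix $j\in\mathcal J$. In each constant piece of $B_j^*$, choose an *anchor* location at which $|v_{ij}|$ is smallest. Between consecutive anchors there is exactly one cutting edge. Give every edge $e$ between them the sign $\varsigma_e$ of that jump, and give all other edges the sign $+1$.

Let $\nabla_e$ denote the forward difference and let $z_-=\max(-z,0)$. Define $\rho_j=\sum_{e\text{ non-cutting}}(\varsigma_e\nabla_eV_j)_-$.

Consider two consecutive anchors, and let $w\le1$ be the weight of the cutting edge between them. In passing from $B_j^*$ to $\tilde B_j$, the weighted absolute difference on that edge changes by at least $w\varsigma_e\nabla_eV_j$. On any other edge between the anchors it changes by at least
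$$|\nabla_eV_j|\ge w\varsigma_e\nabla_eV_j+(\varsigma_e\nabla_eV_j)_-.$$
The linear terms telescope. Edges beyond the outer anchors contribute at least $(\nabla_eV_j)_-$. Hence

$$\|W_jH_j\tilde B_j\|_1-\|W_jH_jB_j^*\|_1\ge\rho_j-2\sum_{i\text{ anchor}}|v_{ij}|. \tag{15}$$

Let $T$ be any set with $|T|\le m/2$. Each piece keeps at least $m/2$ locations outside $T$, and the relevant columns have at most $D$ pieces in total. By the Cauchy–Schwarz inequality, the sum of $\sqrt m\,|v_{ij}|$ over all anchors of all relevant columns is at most $\sqrt{2D}\,\|V_{T^c}\|$.

Since $\|B_j^*\|\ge\sqrt m\,\|B_j^*\|_\infty$, we also have
$$\|B_j^*\|-\|\tilde B_j\|\le\frac{\|(B_j^*)_T\|^2}{\|B_j^*\|}+\|(V_j)_{T^c}\|\le\frac{|T|\,\|B_j^*\|_\infty}{\sqrt m}+\|(V_j)_{T^c}\|.$$
Define
$$\Gamma=\sqrt m\sum_{j\in\mathcal J}\rho_j+\sum_{j\notin\mathcal J}\Big(\sqrt m\,\|H_jV_j\|_1+\sqrt{n/m}\,\|V_j\|\Big).$$
Combining these bounds with (15), we find that whenever $|T|\le m/2$,

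$$\mathcal P(\tilde B)-\mathcal P(B^*)\ge\Gamma-4\sqrt D\,\|V_{T^c}\|-|T|\xi/\ell. \tag{16}$$

*Step 2: decomposition.* Call an atom divided by its Frobenius norm a *unit atom*. We construct a combination $R$ of unit atoms whose coefficients have absolute sum at most $2\Gamma$. The nonzero columns of $V-R$ will have at most $3D$ monotone pieces.

For $j\in\mathcal J$, cut the chain at the cutting edges, after each anchor, and after every $m$th location. This gives at most $3n/m$ blocks, each of length at most $m$. The inner edges of a block are non-cutting and share one sign. On each block, let $R_j$ be the cumulative sum of those increments of $V_j$ with $\varsigma_e\nabla_eV_j<0$. Then $V_j-R_j$ is monotone on the block. Each such increment contributes one interval of length at most $m$, so the coefficient sum is at most $\sqrt m\,\rho_j$.

For $j\notin\mathcal J$, let $R_j=V_j$, and cut the chain into $\lfloor n/m\rfloor$ blocks with lengths in $[m,2m)$. On each block, write $V_j$ as the constant equal to its entry of smallest modulus, plus one interval for each increment. The coefficient sum is at most $\sqrt{n/m}\,\|V_j\|+\sqrt{2m}\,\|H_jV_j\|_1$. This completes the construction.

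*Step 3: reduction to Lemma 3.* Let $k\ge D$ be an integer. A unit atom $A$ has $\|\mathcal XA\|\le\|A\|=1$. Sample $k$ signed unit atoms with probabilities proportional to their absolute coefficients in $R$, and form the unbiased average $R'$. Its coefficient sum is at most $2\Gamma$, and
$$\mathbb E\big(\|R-R'\|^2+\|\mathcal X(R-R')\|^2\big)\le8\Gamma^2/k.$$
Fix a realization in which both norms are at most $3\Gamma/\sqrt k$. Then $V'=V-R+R'$ has at most $3D+3k\le6k$ monotone pieces. Lemma 2, applied to single atoms, gives $|\langle\epsilon,\mathcal X(R-R')\rangle|\le24\sigma\sqrt L\,\Gamma$.

We also need a crude bound on $\|V'\|_\infty$. We have $L\le C\ell$, and Lemma 2 with $T=[n]$ gives $\|\epsilon\|^2\le36\sigma^2(L+n)$. By (14),
$$\mathcal P(\tilde B)\le\mathcal P(B^*)+\|\epsilon\|^2/(2\lambda)\le Cpn^{3/2}(\sigma+M).$$
Since $\omega_j\ge1/n$, it follows that $\|V\|_\infty\le Cpn^{5/2}(\sigma+M)$. Also $\Gamma\le3pn^{3/2}\|V\|_\infty$. Hence $\|V'\|_\infty\le Cp^2n^4(\sigma+M)$, and Lemma 3 applies to $V'$ with $\Lambda\le C\ell$.

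Writing $Y=\|\mathcal XV\|+\Gamma/\sqrt k+\sigma$, we obtain a set $T$ such that

$$|T|\le Ck\ell^2,\qquad \|V_{T^c}\|\le CY,\qquad \langle\epsilon,\mathcal XV\rangle\le C\sigma\ell\sqrt k\,Y. \tag{17}$$

These constants do not depend on $k$ or $C_1$.

*Step 4: conclusion.* If $|T|\le m/2$, then (14), (16) and (17) give
$$\tfrac12\|\mathcal XV\|^2+\lambda\Gamma\le C_2\big(\sigma\ell\sqrt k+\lambda\sqrt D\big)Y+C_1\sigma\xi|T|,$$
where $C_2\ge1$ depends only on $\kappa$ and $\beta$. Take $k=\lceil16C_2^2D\rceil$. Then take $C_1\ge4C_2$ so large that $m\ge C_1D\ell^2$ forces $|T|\le m/2$.

The coefficient of $\Gamma$ on the right is now at most $\lambda/2$. Absorbing it, and then the term linear in $\|\mathcal XV\|$, gives
$$\|\mathcal XV\|^2+\lambda\Gamma\le C\sigma(\sigma+\xi)D\ell^2.$$
Thus $Y\le C(\sigma+\xi)\ell\sqrt D$, and (17) gives the bound off $T$. Projecting the rows does not increase any row error, and it leaves an error of at most $2M$ in each row of $T$. ∎

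### A.6. Proof of Theorem 4

If $\mathcal XB=0$, then $B$ and $-B$ generate the same data. Under one of them, any estimator has error at least $\|B\|$ with probability at least $1/2$.

(i) Let $k=\lfloor(K-2)/4\rfloor\ge K/9$. Let $B$ have $k$ nonzero rows. Choose each such row $b_i$ with norm $M$, supported on the first two columns, and orthogonal to $x_i$. Then $c(B)\le2(2k+1)\le K$, $\mathcal XB=0$ and $\|B\|^2=kM^2$.

(ii) Only the first column is used. Let $k=\lfloor(K-1)/2\rfloor\ge K/4$ and $l=\lfloor(\log n)/10\rfloor$. Take $\lfloor n/l\rfloor$ disjoint blocks of length $l$ in the chain of the first variable.

On a given block the first covariate is identically zero with probability $3^{-l}\ge n^{-0.11}$. It is identically one with the same probability. By Chernoff's inequality, with probability tending to one there are at least $n^{5/6}$ blocks of each kind.

Put the value $M$ on $k$ blocks of zeros, and zero elsewhere. This gives $B\in\mathcal B(K,M)$ with $\mathcal XB=0$ and $\|B\|^2=klM^2$. The estimation bound follows.

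For prediction, form $k$ disjoint groups, each containing $r=\lfloor n^{1/3}\rfloor$ blocks of ones. A word in $[r]^k$ selects one block from each group. Put the value $\sigma/2$ on the selected blocks and zero elsewhere. The resulting matrix lies in $\mathcal B(K,M)$.

A Hamming ball of radius $k/2$ contains at most $2^kr^{k/2}$ words. For large $n$, greedy packing therefore gives at least $n^{k/7}$ words at mutual distance at least $k/2$. Their mean vectors have squared distances between $kl\sigma^2/4$ and $kl\sigma^2/2$. The pairwise Kullback–Leibler divergences are thus at most $kl/4\le k(\log n)/40$.

By Fano's inequality, every test errs under some word with probability at least $1-7/40-o(1)\ge1/2$. Decoding to the nearest mean vector shows that the squared prediction error is then at least $kl\sigma^2/16$. ∎
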